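# A Non-Iterative Randomized Approximation of the Karcher Mean, and Its Computation in Polylogarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A_1,\dots,A_n$ be $p\times p$ positive definite matrices with $A_i\preceq e^RA_j$ for all $i,j$. We show that their Karcher mean is approximated by one normalized Schur complement of $\sum_i C_i\otimes A_i$. The $C_i$ are explicit random $k\times k$ matrices that depend on the $A_i$ only through $R$. Once $k$ exceeds a constant multiple of $(R+\log k)^2$, the expected squared Riemannian error is $O(p(R+\log k)^2/k)$, for every $n$. Combined with Newton's method, this computes the Karcher mean of rational matrices to $b$ bits by randomized circuits whose size is polynomial, and whose depth is polylogarithmic, in $b$ and the input length. The gain over iterative methods is in sequential depth, not in total work.

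## 1 Introduction

The geometric mean of positive numbers has a formula, and so does the geometric mean of two positive definite matrices. For more matrices, the standard mean is defined only implicitly. Given positive definite $A_1,\dots,A_n\in\mathbb R^{p\times p}$ and positive weights $w_i$ with sum one, their Karcher mean is

$$
\hat X=\arg\min_{X\succ0}F(X),\qquad F(X)=\sum_{i=1}^n w_i\operatorname{dist}(X,A_i)^2, \tag{1}
$$

where $\operatorname{dist}(X,A)=\|\log(X^{-1/2}AX^{-1/2})\|_F$. We measure the spread of the data by a known number $R\ge0$ such that

$$
A_i\preceq e^RA_j\qquad\text{for all } i,j. \tag{2}
$$

Many algorithms for (1) are compared in [16]. Zhang [27] gives a majorization-minimization (MM) algorithm that needs no step size, converges globally, and has an asymptotically linear rate. The Richardson iteration of [4] reduces the error by a constant factor every $O(1+R)$ steps [10]. The accelerated method of [1] eventually attains the square root of this count. Inductive means converge sublinearly [24]. The Newton-type methods of [15] reach high accuracy quickly, after a number of steps that grows polynomially with the diameter of the data.

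All these guarantees rest on a long chain of dependent steps. For matrices written in binary, $R$ can be proportional to the input length, so none of them yields a fast parallel algorithm. There is a geometric reason for this. On this manifold, minimizing a general strongly geodesically convex function takes a number of gradient queries nearly linear in the initial distance [7, 13].

This paper shows that the Karcher mean can be located without iterating. We form one random linear combination of the data with Kronecker coefficients, and take the last pivot of its block Cholesky factorization. The number of blocks needed for a given mean square relative error depends on neither $n$ nor $p$ (Theorem 3.1). From a combination of independent copies, $\lceil\log_2 b\rceil$ Newton steps give $b$ correct bits, whatever $n$, $p$ and $R$ are. Hence the problem lies in the randomized parallel class RNC (Theorem 4.2). So does approximate Brascamp–Lieb scaling, when the accuracy is inverse polynomial and the Brascamp–Lieb constant is at most exponential (Corollary 4.3). We know of no earlier algorithm of polylogarithmic depth for either task.

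The closest earlier results are the realization theorems of Pascoe and Tully-Doyle [21] and Pálfia [20]. They represent operator monotone functions of several variables through resolvents or Schur complements of linear pencils. Their coefficients are obtained abstractly and may act on an infinite-dimensional space, whereas ours are explicit and of polynomial size. Our construction is suggested by the Marchenko–Pastur equation [19, 23] and its matrix-valued relatives [14]. In a similar spirit, Mai and Speicher [18] express the capacity of a completely positive map as a determinant in free probability.

Section 2 collects background. Section 3 presents the formula and bounds its error. Section 4 derives the consequences for parallel computation.

## 2 Background

Throughout, $\preceq$ is the Loewner order and $\|\cdot\|$ is the spectral norm.

### 2.1 The Karcher mean

The mean $\hat X$ is the unique positive definite solution of the Karcher equation [3, 17]

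$$
\Phi(X):=\sum_{i=1}^n w_i\,X^{1/2}\log(X^{-1/2}A_iX^{-1/2})X^{1/2}=0. \tag{3}
$$

It commutes with congruences, and the mean of the $A_i^{-1}$ is $\hat X^{-1}$. Our algorithms also commute with congruences, so in analyzing them we may assume $\hat X=I$. The matrices $L_i=\log A_i$ then satisfy

$$
\sum_i w_iL_i=0,\qquad -RI\preceq L_i\preceq RI. \tag{4}
$$

Indeed, (2) and the operator monotonicity of the logarithm give $L_j-RI\preceq L_i\preceq L_j+RI$, and we average over $j$.

The surrogates of [27] have the form $\langle C,X\rangle+\langle C',X^{-1}\rangle+c$. We need the simplest of them, which follows from $\log^2x\le x+x^{-1}-2$:

$$
\operatorname{dist}(X,\hat X)^2\le\langle \hat X^{-1},X\rangle+\langle\hat X,X^{-1}\rangle-2p. \tag{5}
$$

The right side is affine in the pair $(X,X^{-1})$. So for a random $X$, upper bounds on $\mathbb EX$ and $\mathbb EX^{-1}$ control the mean square error.

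In Section 4.3 we also use three standard consequences of nonpositive curvature [3, Chapter 6], [24]:

* **(M1)** $\|\log X-\log Y\|_F\le\operatorname{dist}(X,Y)$.
* **(M2)** The distance between two constant-speed geodesics is a convex function of their common parameter.
* **(M3)** $F(X)\ge F(\hat X)+\operatorname{dist}(X,\hat X)^2$.

### 2.2 Parallel sums and pivots

The parallel sum [2] of positive definite matrices is $B:Y=(B^{-1}+Y^{-1})^{-1}$. It satisfies

$$
x^T(B:Y)x=\min_{u+v=x}\,(u^TBu+v^TYv).
$$

Hence it is increasing and concave in each argument, and $B:(cY)\preceq c\,(B:Y)$ for $c\ge1$. It also commutes with congruences.

Let $\sigma(s)=1/(1+e^{-s})$, so that $e^L:I=\sigma(L)$ for symmetric $L$. Since $\int_{\mathbb R}(\sigma(s+t)-\sigma(s))\,ds=t$, we have

$$
\Phi(X)=\sum_i w_i\int_{\mathbb R}\big((e^sA_i):X-\sigma(s)X\big)\,ds. \tag{6}
$$

A positive definite matrix $M$ with $l\times l$ blocks has a unique factorization $M=WDW^T$, with $W$ unit lower block triangular and $D$ block diagonal. The blocks $D_1,\dots,D_l$ are its *pivots*. The last one,

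$$
\operatorname{piv}(M)=D_l=\big([M^{-1}]_{ll}\big)^{-1},
$$

is the Schur complement of the leading $l-1$ blocks. It is increasing in $M$. For a nonsingular upper triangular $U\in\mathbb R^{l\times l}$,

$$
\operatorname{piv}\big((U\otimes I)^TM(U\otimes I)\big)=U_{ll}^2\operatorname{piv}(M). \tag{7}
$$

## 3 Our algorithm

Choose an integer $k\ge2$ and a number $T$ with

$$
T\ge3(R+\log k),\qquad k\ge100\,T, \tag{8}
$$

and put

$$
h=\frac Tk,\qquad \lambda=\frac{2T(T+1)}{k},\qquad N=2k-1.
$$

For each of the $N$ integers $j$ with $|j|<k$, draw a standard Gaussian vector $g_j\in\mathbb R^k$ and a label $i_j$ with $\Pr(i_j=i)=w_i$. All draws are independent. Define the $k\times k$ matrices

$$
C_0=\sum_{|j|<k}g_jg_j^T,\qquad C_i=\sum_{j:\,i_j=i}e^{jh}g_jg_j^T\quad(1\le i\le n).
$$

The output is

$$
\boxed{\;Z=\frac{\operatorname{piv}\big(\sum_{i=1}^n C_i\otimes A_i\big)}{\operatorname{piv}(C_0)}\;} \tag{9}
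$$

The blocks have size $p$ in the numerator and size one in the denominator. Both matrices are positive definite almost surely.

**Theorem 3.1.** *Assume (2) and (8). Then*

$$
\mathbb E\,Z\preceq e^{\lambda}\hat X,\qquad \mathbb E\,Z^{-1}\preceq e^{\lambda}\hat X^{-1}. \tag{10}
$$

*Consequently $e^{-\lambda}\hat X\preceq\mathbb EZ\preceq e^\lambda\hat X$, and*

$$
\mathbb E\log^2(\hat X^{-1/2}Z\hat X^{-1/2})\preceq2(e^\lambda-1)I,\qquad
\mathbb E\operatorname{dist}(Z,\hat X)^2\le2p(e^\lambda-1). \tag{11}
$$

With $T=3(R+\log k)$ we have $\lambda=O((R+\log k)^2/k)$.

To motivate (9), define

$$
\Psi(Y)=\sum_{|j|<k}\ \sum_{i=1}^n w_i\,\big((e^{jh}A_i):Y\big).
$$

The matrix $\sum_iC_i\otimes A_i$ is a sample covariance matrix with matrix-valued weights, and its formal Marchenko–Pastur equation is $\Psi(X)=kX$. On the other hand, $h\big(\Psi(X)-(k-\frac12)X\big)$ is a Riemann sum for (6). So the geometric weights $e^{jh}$ turn that equation into an approximation of the Karcher equation.

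The proof uses no limit theorem. Let $B_j=e^{jh}A_{i_j}$, and let $B$ be the block diagonal matrix with blocks $B_j$. Let $\Gamma\in\mathbb R^{N\times k}$ have rows $g_j^T$, and let $\Gamma_l$ consist of its first $l$ columns. Put

$$
M_l=(\Gamma_l\otimes I)^TB(\Gamma_l\otimes I),\qquad S_l=\operatorname{piv}(M_l).
$$

Then $M_k=\sum_iC_i\otimes A_i$, and $S_1,\dots,S_k$ are its pivots. The following lemmas are proved in Sections 3.1 and 3.2.

**Lemma 3.2.** *We have $\mathbb ES_k=k\,\mathbb EZ$. Moreover, $Z^{-1}$ has the same distribution as the output of (9) for the data $A_1^{-1},\dots,A_n^{-1}$.*

**Lemma 3.3.** *For $3\le l<k$,*

$$
\mathbb ES_{l+1}\preceq\Psi\Big(\frac{\mathbb ES_l}{l-2}\Big).
$$

Lemma 3.3 says that the expected pivots are majorized by a fixed point iteration, with one step for each block. Comparison with multiples of $\hat X$ gives the first bound in (10). Lemma 3.2 gives the second, and (5) turns the two bounds into an error estimate. Section 3.3 contains the details.

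The proof of Lemma 3.3 uses the leave-one-out argument of random matrix theory [23]. Monotonicity and Jensen's inequality are used in a related way to analyze randomly pivoted Cholesky factorization in [6].

### 3.1 Proof of Lemma 3.2

Extend $\Gamma$ to an $N\times N$ standard Gaussian matrix. Factor it as $QU$, with $Q$ orthogonal and $U$ upper triangular with positive diagonal. Then $Q$ is Haar distributed and independent of $U$. Also, $U_{kk}^2$ has the chi-square distribution with $N-k+1=k$ degrees of freedom.

Let $D_1,\dots,D_N$ be the pivots of

$$
H=(Q\otimes I)^TB(Q\otimes I)=WDW^T.
$$

Applying (7) to the leading $k\times k$ blocks gives $S_k=U_{kk}^2D_k$ and $\operatorname{piv}(C_0)=U_{kk}^2$. Thus $Z=D_k$ is the middle pivot of $H$. Its eigenvalues lie between the extreme eigenvalues of $B$, so $Z$ and $Z^{-1}$ are bounded. Since $Z$ is independent of $U_{kk}$, we get $\mathbb ES_k=k\,\mathbb EZ$.

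Next,

$$
H^{-1}=(Q\otimes I)^TB^{-1}(Q\otimes I)=W^{-T}D^{-1}W^{-1}.
$$

Reversing the order of the block rows and columns makes $W^{-T}$ unit lower block triangular. The reversed $H^{-1}$ therefore has pivots $D_N^{-1},\dots,D_1^{-1}$, and its middle pivot is $Z^{-1}$.

This reversed matrix equals $(Q'\otimes I)^TB'(Q'\otimes I)$, where $Q'$ is $Q$ with its rows and columns reversed, and

$$
B'_j=B_{-j}^{-1}=e^{jh}A_{i_{-j}}^{-1}.
$$

The matrix $Q'$ is Haar distributed and independent of $B'$, and $B'$ is distributed as $B$ is for the inverted data. ∎

### 3.2 Proof of Lemma 3.3

Let $\gamma$ be column $l+1$ of $\Gamma$. The Schur complement formula gives $S_{l+1}=(\gamma\otimes I)^T\Pi(\gamma\otimes I)$, where

$$
\Pi=B-B(\Gamma_l\otimes I)M_l^{-1}(\Gamma_l\otimes I)^TB.
$$

Since $\gamma$ is standard Gaussian and independent of $\Pi$,

$$
\mathbb ES_{l+1}=\sum_{|j|<k}\mathbb E\,\Pi_{jj}. \tag{12}
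$$

Fix $j$. Let $g\in\mathbb R^l$ consist of the first $l$ coordinates of $g_j$, and put $G=g\otimes I$. Write

$$
M_l=M'+GB_jG^T,
$$

where $M'$ is the contribution of the other rows. As $N-1\ge l$, the matrix $M'$ is positive definite almost surely. The three objects $M'$, $g$ and $B_j$ are independent. By the Woodbury identity,

$$
\Pi_{jj}=B_j-B_jG^T(M'+GB_jG^T)^{-1}GB_j=B_j:Y,\qquad Y=(G^TM'^{-1}G)^{-1}.
$$

The law of $M'$ is invariant under conjugation by $O\otimes I$ for every orthogonal $O\in\mathbb R^{l\times l}$. Conditionally on $g$, we may therefore rotate $g$ onto the last coordinate axis. This gives

$$
\mathbb E[Y\mid g]=|g|^{-2}\,\mathbb E\operatorname{piv}(M')\preceq|g|^{-2}\,\mathbb ES_l,
$$

where the inequality follows from $M'\preceq M_l$. Since $\mathbb E|g|^{-2}=1/(l-2)$, we obtain $\mathbb EY\preceq\mathbb ES_l/(l-2)$.

Now $Y$ is independent of $B_j$, and the parallel sum is concave and increasing. By Jensen's inequality,

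$$
\mathbb E\,\Pi_{jj}\preceq\sum_iw_i\Big((e^{jh}A_i):\frac{\mathbb ES_l}{l-2}\Big).
$$

Summing over $j$ and using (12) proves the lemma. ∎

### 3.3 Proof of Theorem 3.1

Assume $\hat X=I$, so that (4) holds. Note that (8) forces $T\ge2$ and $k\ge200$.

We first bound $\Psi$ on multiples of the identity. Let $\varphi(t)=\sum_{|j|<k}\sigma(jh+t)$. Since $\sigma$ is increasing,

$$
\varphi(t)\le\frac1h\int_{-\infty}^{T}\sigma(s+t)\,ds=\frac{\log(1+e^{T+t})}h\le\frac{T+t+e^{-T-t}}h.
$$

Hence $\varphi(t)\le k+1+t/h$ whenever $t\ge-T+\log k$. If $y\le2T/3$, then by (4) and (8) every eigenvalue of $L_i-yI$ lies in this range. Using $\sum_iw_iL_i=0$, we obtain

$$
\Psi(e^yI)=e^y\sum_iw_i\,\varphi(L_i-yI)\preceq e^y\Big(k+1-\frac yh\Big)I\qquad(y\le2T/3). \tag{13}
$$

Put $Y_l=\mathbb ES_l/(l-2)$. Lemma 3.3 then reads

$$
Y_{l+1}\preceq\frac{\Psi(Y_l)}{l-1}. \tag{14}
$$

Let $d_0=\lfloor k/4\rfloor$. We prove by downward induction on $d=d_0,\dots,0$ that

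$$
Y_{k-d}\preceq\exp\Big(\lambda+2hd+\frac{d(d+1)}{2k}\Big)I. \tag{15}
$$

For the base case, a pivot is at most the corresponding diagonal block. So $\mathbb ES_l\preceq\sum_j\mathbb EB_j\preceq Ne^{T+R}I$, and

$$
Y_{k-d_0}\preceq\frac{2k-1}{3k/4-2}\,e^{T+R}I\preceq3e^{T+R}I\preceq e^{2T}I.
$$

This implies (15) for $d=d_0$, because

$$
\frac{d_0(d_0+1)}{2k}\ge\frac{k-4}{32}\ge\frac k{50}\ge2T.
$$

Suppose that (15) holds for some $d\ge1$. Write its right side as $ce^yI$, with

$$
y=\lambda+2hd,\qquad c=e^{d(d+1)/(2k)}\ge1.
$$

By (8), $\lambda\le(T+1)/50\le T/6$. Also $2hd\le T/2$, so (13) applies to $y$. Moreover $y/h=2T+2+2d$.

The map $\Psi$ is increasing and satisfies $\Psi(cY)\preceq c\Psi(Y)$. Therefore (13) and (14) give

$$
Y_{k-d+1}\preceq ce^y\,\frac{k-1-2T-2d}{k-d-1}\,I
=ce^y\Big(1-\frac{2T+d}{k-d-1}\Big)I
\preceq ce^{y}e^{-2h-d/k}I.
$$

This is (15) for $d-1$, and the induction is complete.

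Taking $d=0$ and using Lemma 3.2,

$$
\mathbb EZ=\frac{k-2}{k}\,Y_k\preceq e^\lambda I.
$$

The inverted data satisfy (2) and have mean $I$. So Lemma 3.2 also gives $\mathbb EZ^{-1}\preceq e^\lambda I$, which proves (10).

The operator convexity of inversion yields $\mathbb EZ\succeq(\mathbb EZ^{-1})^{-1}\succeq e^{-\lambda}I$. Finally, $\log^2Z\preceq Z+Z^{-1}-2I$ gives the first bound in (11), and (5) gives the second. ∎

## 4 Parallel computation

We first turn the mean square bound into a two-sided bound in the Loewner order. Take $r^2$ independent copies $Z_{ac}$ of (9), and form an arithmetic mean of harmonic means:

$$
X_0=\frac1r\sum_{a=1}^rH_a,\qquad H_a=\Big(\frac1r\sum_{c=1}^rZ_{ac}^{-1}\Big)^{-1}. \tag{16}
$$

**Theorem 4.1.** *Let $0<\varepsilon\le1$. Assume (2), (8) and $\lambda\le\varepsilon^2/20$. With probability at least $1-(r+1)p\,e^{-\varepsilon^2r/36}$,*

$$
e^{-\varepsilon}\hat X\preceq X_0\preceq e^{\varepsilon}\hat X. \tag{17}
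$$

For failure probability $\delta$, it suffices to take

$$
k=O\big(\varepsilon^{-2}(R+\log(2/\varepsilon))^2\big),\qquad r=O\big(\varepsilon^{-2}\log(2p/(\varepsilon\delta))\big).
$$

After the random draws, (16) consists of a fixed number of rounds of linear combinations and matrix inversions. It uses $O(r^2k^3p^3)$ arithmetic operations.

For high accuracy we apply Newton's method to (3), in the space of symmetric matrices:

$$
X_{m+1}=X_m-D\Phi(X_m)^{-1}\Phi(X_m). \tag{18}
$$

Write $\operatorname{err}(X)=\|\hat X^{-1/2}X\hat X^{-1/2}-I\|$.

**Theorem 4.2.**

*(a) Assume (2), and suppose that (17) holds with $\varepsilon=1/(150(R+1))$. Then the iterates (18) are well defined, and $\operatorname{err}(X_m)\le2^{-2^m}$ for every $m\ge0$.*

*(b) Let the $A_i$ and $w_i$ be rational, with total binary length $\ell$, and let $b\ge1$. Uniform randomized Boolean circuits of size $(\ell+b)^{O(1)}$ and depth $\log^{O(1)}(\ell+b)$ compute, with probability at least $2/3$, a rational symmetric $X$ with $\operatorname{err}(X)\le2^{-b}$.*

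As an application, let $V_1,\dots,V_n$ be nonzero subspaces of $\mathbb R^p$. Let the columns of $U_i$ be an orthonormal basis of $V_i$, and let $P_i(X)$ be the orthogonal projection onto $X^{-1/2}V_i$. Put

$$
\theta=\frac1p\sum_iw_i\dim V_i,\qquad f(X)=\sum_iw_i\log\det(U_i^TX^{-1}U_i)+\theta\log\det X.
$$

The Brascamp–Lieb scaling problem [12] asks for an $X$ that makes

$$
\operatorname{res}(X)=\Big\|\sum_iw_iP_i(X)-\theta I\Big\|_F
$$

small. For lines, this is the problem of finding Forster's radial isotropic position [11]. The Brascamp–Lieb constant for the exponents $w_i/\theta$ is $\exp(-\inf f/(2\theta))$.

**Corollary 4.3.** *Suppose that $f\ge-\beta$. For $t>0$, the Karcher mean $\hat X_t$ of the matrices $I+(e^t-1)P_i(I)$ satisfies*

$$
\operatorname{res}(\hat X_t)\le\sqrt{2\beta/t}.
$$

*Hence, for rational subspaces and weights, with integers $\beta$ and $1/\varepsilon$ given in unary, a matrix $X$ with $\operatorname{res}(X)\le\varepsilon$ can be found in RNC.*

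### 4.1 Proof of Theorem 4.1

We use the matrix Chernoff bound [26] in the following form. Let $W_a$ be independent symmetric $p\times p$ matrices with $0\preceq W_a\preceq I$, and let $\mu=\lambda_{\min}(\sum_a\mathbb EW_a)$. Then, for $0<\eta<1$,

$$
\Pr\Big\{\lambda_{\min}\Big(\sum_aW_a\Big)\le(1-\eta)\mu\Big\}\le p\,e^{-\eta^2\mu/2}.
$$

Assume $\hat X=I$, and put $\eta=\varepsilon/3$. Consider a random positive definite $Y$ with

$$
\mathbb E(Y+Y^{-1})\preceq(2+\eta^2)I. \tag{19}
$$

For every $y>0$,

$$
1-\min(y,1)\le\sqrt{y+y^{-1}-2}\le\frac\eta2+\frac{y+y^{-1}-2}{2\eta}.
$$

Hence $\mathbb E\min(Y,1)\succeq(1-\eta)I$, where the minimum is applied to the eigenvalues. We apply the Chernoff bound to these truncations. It shows that the average of $r$ independent copies of $Y$ is at least $(1-\eta)^2I$, except with probability at most $pe^{-\eta^2r/4}$.

Since $2(e^\lambda-1)\le\eta^2$, Theorem 3.1 gives (19) for $Y=Z^{-1}$. It also gives (19) for $Y=H_a$. Indeed, $\mathbb EH_a^{-1}=\mathbb EZ^{-1}$, and the harmonic-arithmetic mean inequality gives $\mathbb EH_a\preceq\mathbb EZ$.

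So, outside $r+1$ events of probability at most $pe^{-\eta^2r/4}$ each,

$$
H_a\preceq(1-\eta)^{-2}I\ \text{ for all }a,\qquad X_0\succeq(1-\eta)^2I.
$$

This proves (17), because $(1-\eta)^2\ge e^{-3\eta}$ for $\eta\le1/3$. ∎

### 4.2 Proof of Theorem 4.2

**(a)** Assume $\hat X=I$. We measure linear maps on symmetric matrices in the norm induced by the spectral norm. Differentiating (6) gives

$$
D\Phi(X)[E]=\sum_iw_i\int_{\mathbb R}\big(Q(X)EQ(X)^T-\sigma(s)E\big)\,ds,\qquad Q(X)=e^sA_i(X+e^sA_i)^{-1}. \tag{20}
$$

We suppress the dependence of $Q$ on $i$ and $s$. The integrand decays exponentially in $|s|$, locally uniformly in $X$, which justifies the differentiation.

We first show that

$$
\|D\Phi(I)^{-1}\|\le1. \tag{21}
$$

Let $E$ be symmetric. After a change of sign, there is a unit vector $v$ with $Ev=\|E\|v$. We have $Q(I)=\sigma(sI+L_i)$ and $Q(I)EQ(I)\preceq\|E\|Q(I)^2$. Since $\sigma^2=\sigma-\sigma'$,

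$$
\int_{\mathbb R}\big(Q(I)^2-\sigma(s)I\big)\,ds=L_i-I.
$$

By (4), it follows that $v^TD\Phi(I)[E]v\le-\|E\|$. This proves (21).

Next let $\|X-I\|\le1/2$. Then

$$
Q(X)-Q(I)=Q(I)(I-X)(X+e^sA_i)^{-1}.
$$

By (4), $\|Q(I)\|\le\sigma(R+s)$ and $\|(X+e^sA_i)^{-1}\|\le2\sigma(R-s)$. In particular $\|Q(X)\|\le2$. Since $\int\sigma(R+s)\sigma(R-s)\,ds\le2R+2$, formula (20) gives

$$
\|D\Phi(X)-D\Phi(I)\|\le K\|X-I\|,\qquad K=12(R+1). \tag{22}
$$

Put $E=X_m-I$ and $u_m=6K\|E\|$, and suppose that $u_m\le1/2$. By (21) and (22), $\|D\Phi(X_m)^{-1}\|\le2$. Since $\Phi(I)=0$,

$$
X_{m+1}-I=D\Phi(X_m)^{-1}\int_0^1\big(D\Phi(X_m)-D\Phi(I+tE)\big)[E]\,dt.
$$

By (22), the right side has norm at most $3K\|E\|^2$. Thus

$$
u_{m+1}\le u_m^2/2. \tag{23}
$$

Finally, (17) gives $u_0\le6K(e^\varepsilon-1)<0.49$. Induction yields $\operatorname{err}(X_m)\le u_m\le2^{-2^m}$.

**(b)** Below, "poly" denotes a polynomial in $\ell+b$. We use two standard facts about uniform circuits of polynomial size and polylogarithmic depth. They can add, multiply and invert rational matrices [5, 9]. They can also evaluate $\exp$ and $\cos$ on arguments of polynomial magnitude, and $\log$ and the square root on $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$, to polynomially many bits [22].

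Determinant bounds give an integer $R$, polynomial in $\ell$, such that all the $A_i$ have spectrum in $[e^{-R/2},e^{R/2}]$. Take $\varepsilon$ as in (a). Choose $k$, $T$ and $r$ so that Theorem 4.1 fails with probability at most $1/10$. These parameters are polynomially bounded.

The labels can be sampled to exponentially small total variation error. By the Box–Muller formula, the Gaussian entries can be generated to polynomially many bits, outside an event of exponentially small probability. For each copy of (9),

$$
\mathbb E\operatorname{tr}C_0=Nk,\qquad \mathbb E\operatorname{tr}C_0^{-1}=k/(k-2).
$$

By Markov's inequality, with probability at least $9/10$, all the matrices $C_0$ and their inverses have polynomially bounded norm. Every matrix inverted in (9) and (16) then has spectrum in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$. There is a fixed number of rounds, so polynomial working precision determines $X_0$ to any prescribed error $2^{-\mathrm{poly}}$.

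For a Newton step, we evaluate (6) and (20) by the trapezoidal rule. In the strip $|\operatorname{Im}z|\le\pi/2$,

$$
|\sigma(z)|\le\min(1,e^{\operatorname{Re}z}),\qquad|1-\sigma(z)|\le\min(1,e^{-\operatorname{Re}z}).
$$

Diagonalizing $X^{-1/2}A_iX^{-1/2}$ shows that both integrands are analytic in this strip. For $\operatorname{err}(X)\le1/2$ and $\|E\|\le1$, they are bounded there by $2^{\mathrm{poly}}e^{-|\operatorname{Re}s|}$.

For such integrands, the trapezoidal rule with step $\tau$ has error at most $2^{\mathrm{poly}}/(e^{\pi^2/\tau}-1)$ [25, Theorem 5.1]. After truncating the tails, polynomially many nodes give polynomially many bits. Each node needs one inversion for each $i$, and all of these run in parallel.

Since $\|D\Phi(X_m)^{-1}\|\le2$ after normalization, the inverse of the Newton system has norm at most $2^{\mathrm{poly}}$ in the original coordinates. So each step can be computed and rounded, in polylogarithmic depth, with normalized error at most $\eta=2^{-b}/(12K)$. In place of (23) we obtain

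$$
u_{m+1}\le u_m^2/2+6K\eta\le\max(u_m^2,2^{-b}).
$$

The computed starting point has $u_0\le1/2$, so $\lceil\log_2b\rceil$ steps suffice. The total failure probability is below $1/3$. ∎

### 4.3 Proof of Corollary 4.3

The proof compares squared distances with Busemann functions, as in [8]. Write $P_i=P_i(I)$. The residual is unchanged when $X$ is multiplied by a positive scalar. We may therefore rescale the data to $A_i(t)=\exp(t(P_i-\theta I))$. Let $X$ be their Karcher mean.

Put

$$
f_i(Y)=\log\det(U_i^TY^{-1}U_i)+\theta\log\det Y,\qquad c_i=\|P_i-\theta I\|_F.
$$

Along the geodesic $Y^{1/2}e^{sE}Y^{1/2}$, the first two derivatives of $f_i$ at $s=0$ are

$$
\langle\theta I-P_i(Y),E\rangle\qquad\text{and}\qquad\|(I-P_i(Y))EP_i(Y)\|_F^2. \tag{24}
$$

So $f_i$ is $c_i$-Lipschitz. Also $f_i(A_i(t))=-tc_i^2$ and $\operatorname{dist}(I,A_i(t))=tc_i$. Therefore

$$
\operatorname{dist}(X,A_i(t))^2\ge2tc_i\operatorname{dist}(X,A_i(t))-t^2c_i^2\ge2tf_i(X)+\operatorname{dist}(I,A_i(t))^2.
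$$

Averaging over $i$ gives $F(X)\ge F(I)-2t\beta$. By (M3),

$$
\operatorname{dist}(X,I)\le\sqrt{2t\beta}. \tag{25}
$$

Now consider the geodesic $A_i'(s)=X^{1/2}\exp(s(P_i(X)-\theta I))X^{1/2}$. We have

$$
e^{\theta s}A_i(s)=I+(e^s-1)P_i,\qquad e^{\theta s}A_i'(s)=X+(e^s-1)X^{1/2}P_i(X)X^{1/2}.
$$

The two coefficients of $e^s-1$ are positive semidefinite with the same range $V_i$. Hence $\operatorname{dist}(A_i(s),A_i'(s))$ is bounded for $s\ge0$. It is convex by (M2), so it is at most its initial value $\operatorname{dist}(I,X)$. By (M1),

$$
\big\|\log(X^{-1/2}A_i(t)X^{-1/2})-t(P_i(X)-\theta I)\big\|_F\le\operatorname{dist}(I,X).
$$

Averaging over $i$ and using (3) and (25) gives $t\operatorname{res}(X)\le\sqrt{2t\beta}$.

For the algorithm, take the least $t\ge1+8\beta/\varepsilon^2$ for which $e^t$ is a power of two. The matrices $I+(e^t-1)P_i$ are then rational, of polynomial length, and computable in parallel. By (24), $\operatorname{res}$ is the norm of the Riemannian gradient of $f$, and the Hessian of $f$ has norm at most one. So $\operatorname{res}$ is 1-Lipschitz. It suffices to compute $\hat X_t$ to distance $\varepsilon/2$, which Theorem 4.2(b) does. ∎

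## 5 Conclusion

The Karcher mean is approximated by one pivot of a random linear pencil in the data, with a number of blocks independent of the number and size of the matrices. As in the MM algorithm of [27], the analysis controls the squared distance by terms linear in $X$ and $X^{-1}$. Here those terms are bounded in expectation, and no iterates are formed. As a result, the mean of rational matrices can be computed to high accuracy in randomized polylogarithmic parallel time.

We report no simulations and claim no advantage on a sequential machine: the pencil is large and strongly graded, and our analysis uses exact or multiple-precision arithmetic. Two questions remain open. One is whether the Gaussian coefficients can be replaced by explicit deterministic ones of polynomial size. The other is whether structured coefficients can bring the total work close to that of first-order methods.
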